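\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,tcolorbox,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{The exact constant in the width bound\\ for gaussian hyperplane tessellations}
\author{Claude}
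\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A set $T\subset\R^n$ of radius $R$ is cut by $m$ independent hyperplanes with gaussian directions and shifts uniform in $[-\lambda,\lambda]$. The goal is to read all distances in $T$, up to an error $\delta\le R/2$, from the numbers of separating hyperplanes. We prove that $m\ge(1+\eps)\,6(2\pi)^{3/2}\lambda\ell_*^2(T)/\delta^3$ suffices with high probability, where $\ell_*$ is the gaussian mean width, provided that $\lambda\ge R\sqrt{2\log(20R/(\eps\delta))}$ and that $m\delta^2/(\lambda R)$ is large in terms of $\eps$. The constant $6(2\pi)^{3/2}$ cannot be lowered. A localized form of the estimate strengthens the theorem of Dirksen, Mendelson and Stollenwerk, and a lower bound with the same constant holds for every bounded set in terms of its width at scales much smaller than $\delta$. When the two bounds meet there is a sharp threshold. For the $\ell_1$ ball, with $n\delta^2\to\infty$ and $e^{-\lambda^2/2}=o(\delta)$, it lies at $12(2\pi)^{3/2}\lambda\log(n\delta^2)/\delta^3$.
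\end{abstract}

\section{Introduction}

This article is concerned with the precise number of random hyperplanes needed to tessellate a subset of $\R^n$ uniformly. Throughout, $A:\R^n\to\R^m$ is a standard gaussian matrix with rows $a_1,\dots,a_m$, and $\tau$ is independent of $A$ and uniform in $[-\lambda,\lambda]^m$. The map
$$
f(x)=\sign(Ax+\tau)\in\{-1,1\}^m
$$
records the side of each hyperplane $\{\inr{a_i,\cdot}+\tau_i=0\}$ on which $x$ lies. Thus the Hamming distance $d_H(f(x),f(y))$ counts the hyperplanes that pass between $x$ and $y$.

\begin{Definition}
The distortion of $f$ on $T\subset\R^n$ is
$$
\Delta(T)=\sup_{x,y\in T}\left|\frac{\sqrt{2\pi}\lambda}{m}d_H(f(x),f(y))-\|x-y\|_2\right|,
$$
and $f$ is a $\delta$-embedding of $T$ if $\Delta(T)\le\delta$.
\end{Definition}

In data compression $m$ is the number of bits stored per point, and in one-bit sensing it is the number of measurements. One would therefore like to know the value of $m$ at which $f$ becomes a $\delta$-embedding.

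Plan and Vershynin \cite{PV} related this question to the gaussian mean width $\ell_*(T)=\E\sup_{t\in T}|\inr{G,t}|$, where $G$ is a standard gaussian vector. For subsets of the sphere and hyperplanes through the origin, they showed that $C\ell_*^2(T)/\delta^6$ hyperplanes are enough. Further estimates in that setting are due to Oymak and Recht \cite{OR} and to Bilyk and Lacey \cite{BL}. Uniform shifts were used by Dirksen and Mendelson \cite{DM} to obtain isomorphic estimates for general bounded sets. The benchmark for additive error is the following theorem of Dirksen, Mendelson and Stollenwerk. Here $\cN(T,\theta)$ is the least number of closed Euclidean balls of radius $\theta$, centred in $T$, that cover $T$.

\begin{Theorem}\label{thm:DMS}\cite[Theorem 1.7]{DMS}
For suitable absolute constants $c_0,\dots,c_3$, let $R=\sup_{t\in T}\|t\|_2$, $0<\delta\le R/2$, $\lambda\ge c_0R\sqrt{\log(R/\delta)}$ and $0<\theta\le c_1\delta/\sqrt{\log(e\lambda/\delta)}$. If
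$$
m\ge c_2\left(\lambda^2\frac{\log\cN(T,\theta)}{\delta^2}+\lambda\frac{\ell_*^2((T-T)\cap\theta B_2^n)}{\delta^3}\right),
$$
then $\Delta(T)\le\delta$ with probability at least $1-2\exp(-c_3\delta^2m/\lambda^2)$.
\end{Theorem}

In terms of the width alone, Theorem~\ref{thm:DMS} and Sudakov's inequality give a sufficient number of order $\lambda^2\log(e\lambda/\delta)\ell_*^2(T)/\delta^4$. In the other direction, \cite[Theorem 1.10]{DMS} shows, for symmetric convex bodies and under a mild condition on $\lambda$, that $c\lambda\ell_*^2((T-T)\cap\delta B_2^n)/\delta^3$ hyperplanes are needed. Dirksen and Strachan \cite{DS} carried the $\delta^{-3}$ obstruction over to the sphere. Chen, Mazumdar and Yuan \cite{CMY} established it, up to logarithms, for the recovery of approximately sparse vectors. These results concern orders of magnitude. They do not locate the transition from failure to success, or show that it is abrupt.

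Our results identify the leading constant, which is
$$
c_*=6(2\pi)^{3/2}.
$$
To state them, put
$$
w(T)=\E\sup_{t\in T}\inr{G,t},\qquad w_\theta(T)=\sup_{x\in T}w\big(T\cap(x+\theta B_2^n)\big),
$$
and
$$
\cJ_\delta(T,\theta)=\sqrt{\delta\log\cN(T,\theta)}+\int_0^\infty\sqrt{\frac{\log\cN(T,\max\{t,\theta\})}{t}}\,dt.
$$
If $T\subset RB_2^n$ and $\delta\le R/2$, then the integrand vanishes for $t\ge2R$, and
\begin{equation}\label{eq:compare}
w_\theta(T)\le\ell_*((T-T)\cap\theta B_2^n),\qquad \cJ_\delta^2(T,\theta)\le13R\log\cN(T,\theta).
\end{equation}

\begin{Theorem}\label{thm:A}
For every $0<\eps<1$ there are $c_1,c_2>0$, depending only on $\eps$, with the following property. Let $T\subset RB_2^n$, $0<\delta\le R/2$, $\theta>0$ and $\lambda\ge R\sqrt{2\log(20R/(\eps\delta))}$. If
$$
m\ge\max\left\{(1+\eps)\,c_*\lambda\frac{w_\theta^2(T)}{\delta^3},\ c_1\lambda\frac{\cJ_\delta^2(T,\theta)}{\delta^2}\right\},
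$$
then $\Delta(T)\le\delta$ with probability at least $1-2\exp(-c_2\delta^2m/(\lambda R))$.
\end{Theorem}

By \eqref{eq:compare}, this contains Theorem~\ref{thm:DMS}. Moreover, $\theta$ is now unrestricted. For $\theta=2R$ the entropic term is zero, so the conclusion of Theorem~\ref{thm:A} holds whenever
\begin{equation}\label{eq:global}
m\ge(1+\eps)\,c_*\lambda\frac{\ell_*^2(T)}{\delta^3}.
\end{equation}
The same constant appears in a lower bound, which requires neither convexity nor symmetry.

\begin{Theorem}\label{thm:B}
For every $0<\eps<1$ there are $c_1,c_2,c_3>0$, depending only on $\eps$, with the following property. Let $T\subset RB_2^n$, $0<\delta\le R/2$, $\lambda\ge c_1R$ and $0<\theta\le c_2\delta$. If
$$
m\le(1-\eps)\,c_*\lambda\frac{w_\theta^2(T)}{\delta^3},
$$
then $\Delta(T)>\delta$ with probability at least $1-2\exp(-c_3\delta m/\lambda)$.
\end{Theorem}

\begin{tcolorbox}
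The constant $c_*$ in \eqref{eq:global} is best possible. When the width of $T$ at scales far below $\delta$ is the dominant obstruction, the number of hyperplanes is determined up to a factor $1+o(1)$.
\end{tcolorbox}

To make this precise, consider a sequence of parameters $(n,T,R,\delta,\lambda)$ for which
\begin{equation}\label{eq:regime}
T\subset RB_2^n,\qquad 0<\delta\le R/2,\qquad Re^{-\lambda^2/(2R^2)}=o(\delta).
\end{equation}
Call $m^*$ a \emph{sharp threshold} if, whenever $m/m^*\to\alpha\in(0,\infty)$, the probability that $\Delta(T)\le\delta$ tends to $1$ for $\alpha>1$ and to $0$ for $\alpha<1$.

\begin{Corollary}\label{cor}
Assume \eqref{eq:regime}. If there are $\theta,\theta'>0$ such that
\begin{equation}\label{eq:dominant}
\theta=o(\delta),\qquad w_{\theta'}(T)\le(1+o(1))w_\theta(T),\qquad \delta\big(\cJ_\delta^2(T,\theta')+R\big)=o(w_\theta^2(T)),
\end{equation}
then $c_*\lambda w_\theta^2(T)/\delta^3$ is a sharp threshold. In particular:
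\begin{description}
\item{$(a)$} If $T={\rm conv}(\theta B_2^n\cup\{\pm Re_1\})$, $\theta=o(\delta)$ and $\theta\sqrt n/R\to\infty$, then $c_*\lambda\ell_*^2(T)/\delta^3$ is a sharp threshold.
\item{$(b)$} If $T=B_1^n$, $R=1$ and $n\delta^2\to\infty$, then $2c_*\lambda\log(n\delta^2)/\delta^3$ is a sharp threshold.
\end{description}
\end{Corollary}

We make no claim about the exact threshold when \eqref{eq:dominant} fails, and we do not track the dependence of the constants on $\eps$.

\begin{Remark}
The condition on $\lambda$ in Theorem~\ref{thm:A} also has the right leading constant. If $\|x\|_2=R$ and $g$ is standard gaussian, then by the law of large numbers $\Delta(\{0,x\})\to\sqrt{\pi/2}\,\E(R|g|-\lambda)_+$ as $m\to\infty$. When $R/\delta\to\infty$, this limit is at most $\delta$ only if $\lambda\ge(1-o(1))R\sqrt{2\log(R/\delta)}$.
\end{Remark}

Here is an informal explanation of the value of $c_*$. For fixed $x_0$, about $m\ell/\lambda$ coordinates of $Ax_0+\tau$ lie in $[-\ell,\ell]$, and the sum of their squares is about $m\ell^3/(3\lambda)$. A tiny cluster of width $w$ around $x_0$ can move these coordinates by a distance $w$ in any direction. Two points of the cluster can share the work of reversing the signs, so they can disagree on all these coordinates once $m\ell^3/(3\lambda)=2w^2$. The resulting distortion is $\delta=\sqrt{2\pi}\ell$, which gives $m=c_*\lambda w^2/\delta^3$. Section~\ref{sec:B} makes this rigorous by refining the Dvoretzky--Milman argument of \cite{DMS}.

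The harder task is to show that no set does worse, however its width is spread across scales. Chaining loses constant factors, so we use it only where its contribution is negligible. The main term comes from a comparison inequality for pairs of points, presented in Section~\ref{sec:generic}. Theorem~\ref{thm:A} is derived from it in Section~\ref{sec:A}.

\section{A generic comparison result}\label{sec:generic}

In this section $A$ is an $M\times n$ standard gaussian matrix. A pair of points is viewed as a matrix $X=(x,y)\in\R^{n\times2}$, and $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm on matrices. For $\Phi:\R^{M\times2}\to\R$ and $s_1,s_2>0$ define
$$
Q_{s_1,s_2}\Phi(Z)=\sup_{d_1,d_2\in\R^M}\left\{\Phi\big(Z+(d_1,d_2)\big)-\frac{\|d_1\|_2^2}{2s_1}-\frac{\|d_2\|_2^2}{2s_2}\right\},\qquad Q_s=Q_{s,s}.
$$
These operators satisfy $Q_{s_1,s_2}Q_{s_1',s_2'}=Q_{s_1+s_1',s_2+s_2'}$. If $|\Phi|\le M$, then only displacements of cost at most $2M$ matter, and consequently
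\begin{equation}\label{eq:lip}
|Q_{s_1,s_2}\Phi|\le M,\qquad \|Q_{s_1,s_2}\Phi\|_{\rm Lip}\le2\sqrt{M/\min\{s_1,s_2\}}.
\end{equation}

\begin{Theorem}\label{thm:generic}
For every $K\ge1$ and $\eps>0$ there is $M_0$ for which the following holds when $M\ge M_0$. Let $T_1,T_2\subset KB_2^n$ be countable, with $w(T_j)\le K\sqrt M$. Let $s\in[1/K,K]$, and let $\Phi:\R^{M\times2}\to[-M,M]$ be Borel. Then
$$
\E\sup_{X\in T_1\times T_2}\big(\Phi(AX)-\E Q_s\Phi(AX)\big)\le\frac{w^2(T_1)+w^2(T_2)}{2s}+\eps M.
$$
\end{Theorem}

For a single column, inequalities of this kind follow from Gordon's min-max theorem \cite{Gor}. Montanari and Zhou \cite{MZ} used that theorem to find the Wasserstein radius of the one-dimensional projections of a gaussian sample. For several columns the direct analogue of Gordon's theorem fails, but asymptotic versions were recently obtained in \cite{MG,CG}. The closest to our needs is \cite{MG}, which, like the argument here, relies on the Ghirlanda--Guerra identities \cite{GG}. We need an error term that is uniform in $n$ and in the sets, and we give a full proof of this form. It rests on the following finite case.

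\begin{Lemma}\label{lem:finite}
Fix $K\ge1$. Let $\cX\subset\R^{n\times2}$ satisfy $\log|\cX|\le KM$, and assume that $X^TX=\Gamma$ for every $X\in\cX$, where $\tr\Gamma\le K$. Let $s_1,s_2\in[1/K,K]$, let $\Phi$ be $K\sqrt M$-Lipschitz, and set $v_j=w(\{Xe_j:X\in\cX\})$. If $W$ is an $M\times2$ standard gaussian matrix, then
$$
\E\max_{X\in\cX}\Phi(AX)\le\E Q_{s_1,s_2}\Phi(W\Gamma^{1/2})+\frac{v_1^2}{2s_1}+\frac{v_2^2}{2s_2}+o(M),
$$
where the term $o(M)$ depends only on $K$ and $M$.
\end{Lemma}

Lemma~\ref{lem:finite} is proved in Appendix~\ref{app:finite}. We also use three classical facts. The first is gaussian concentration: an $L$-Lipschitz function of a standard gaussian vector has variance at most $L^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (see \cite{BLM}). The second is the Chevet--Gordon inequality \cite{Gor},
\begin{equation}\label{eq:chevet}
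\E\sup_{x\in V}\|Ax\|_2\le w(V)+\sqrt M\sup_{x\in V}\|x\|_2.
\end{equation}
The third is the majorizing measures theorem \cite{Tal}: every finite $V\subset\R^n$ has partitions $(\mathcal A_k)_{k\ge0}$ with $|\mathcal A_k|\le2^{2^k}$ and
$$
\sup_{x\in V}\sum_{k\ge0}2^{k/2}\diam\mathcal A_k(x)\le C_0w(V),
$$
where $\mathcal A_k(x)$ is the cell containing $x$ and $C_0$ is an absolute constant.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
By monotone convergence we may assume that $T_1,T_2$ are finite. Fix $0<\eta<1$. In this proof $C$ depends only on $K$, and ``bounded'' means bounded in terms of $K$ and $\eta$.

\medskip\noindent\emph{Step 1: splitting the width.} Take partitions of $T_j$ as above. Let $k_0$ be minimal with $2^{k_0}\ge M$, and let $k_1=k_0+\lceil C_0K/\eta\rceil$. Call $B\in\mathcal A_k$ \emph{small} if $k_0\le k\le k_1$ and $2^{k/2}\diam B\le\eta\sqrt M$. By the pigeonhole principle, the small cells cover $T_j$. Each has diameter at most $\eta$, and the logarithm of their number is at most a bounded multiple of $M$. Choose a centre $x_B\in B$ for each one.

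For $t\ge2$ we have $\sum_{k\ge k_0}2^{2^k}e^{-t^22^k/2}\le2e^{-t^2M/4}$. Hence, by \eqref{eq:chevet}, concentration and the union bound, there is an event $\Omega$ of probability at least $1-4e^{-M}$ on which
\begin{equation}\label{eq:cells}
\sup_{x\in B}\|A(x-x_B)\|_2\le w(B)+3\eta\sqrt M\quad\text{for all small cells of $T_1$ and $T_2$.}
\end{equation}
The same union bound, applied to lower tails and integrated over $t$, gives for large $M$
\begin{equation}\label{eq:cells2}
\E\max_{B\text{ small in }T_j}\Big(w(B)-\sup_{x\in B}\inr{G,x-x_B}\Big)\le3\eta\sqrt M.
\end{equation}
Sort the small cells of $T_j$ into a bounded number of groups, so that within a group $r\le w(B)\le r+\eta\sqrt M$ for some $r\ge0$. If $V$ is the set of centres of a group, then \eqref{eq:cells2} shows that
\begin{equation}\label{eq:split}
w(V)+r\le w(T_j)+3\eta\sqrt M.
\end{equation}

\medskip\noindent\emph{Step 2: passing to the centres.} Fix a group $(V_j,r_j)$ in $T_j$ for $j=1,2$, and put
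$$
u_j=r_j+4\eta\sqrt M,\quad v_j=w(V_j)+\eta\sqrt M,\quad s_j=\frac{sv_j}{u_j+v_j},\quad s_j'=\frac{su_j}{u_j+v_j}.
$$
By \eqref{eq:split}, $u_j+v_j\le w(T_j)+8\eta\sqrt M$. Therefore $s_j,s_j'\ge\eta/C$ and
\begin{equation}\label{eq:add}
\frac{u_j^2}{2s_j'}+\frac{v_j^2}{2s_j}=\frac{(u_j+v_j)^2}{2s}\le\frac{w^2(T_j)}{2s}+C\eta M.
\end{equation}
Let $\Psi=Q_{s_1',s_2'}\Phi$ and $\mu(X)=\E Q_s\Phi(AX)$. By \eqref{eq:lip}, $\Psi$ is $C\sqrt{M/\eta}$-Lipschitz and $\mu$ is $CM$-Lipschitz. Suppose that the columns of $X'$ lie in cells of the two chosen groups, and let $X\in V_1\times V_2$ be the pair of centres. On $\Omega$, \eqref{eq:cells} yields
\begin{equation}\label{eq:round}
\Phi(AX')-\mu(X')\le\Psi(AX)-\mu(X)+\sum_{j=1}^2\frac{u_j^2}{2s_j'}+C\eta M.
\end{equation}
Off $\Omega$, the inequality holds with $4M$ added to the right-hand side.

\medskip\noindent\emph{Step 3: fixing the Gram matrix.} Split $V_1\times V_2$ into a bounded number of classes, each having a matrix $\Gamma$ with $0\preceq\Gamma-X^TX\preceq\eta^2{\rm Id}$ throughout the class. Append the two rows $(\Gamma-X^TX)^{1/2}$ to each $X$, and append two independent gaussian columns $A'$ to $A$. All pairs in the class now have Gram matrix $\Gamma$, and their $j$-th columns form a set of width at most $w(V_j)+\sqrt2\eta\le v_j$. The matrix $AX$ has moved by at most $\eta\|A'\|_2$, and $\E\|A'\|_2\le\sqrt{2M}$. Since $Q_{s_1,s_2}\Psi=Q_s\Phi$, Lemma~\ref{lem:finite}, with a bounded constant in place of $K$, gives
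$$
\E\max_{X\text{ in the class}}\big(\Psi(AX)-\mu(X)\big)\le\sum_{j=1}^2\frac{v_j^2}{2s_j}+C\sqrt\eta M+o(M).
$$
Each such maximum has variance at most $CM/\eta$. Taking the largest over the boundedly many groups and classes therefore costs $o(M)$ in expectation. Together with \eqref{eq:add} and \eqref{eq:round}, this proves the theorem with error $C\sqrt\eta M+o(M)$. It remains to choose $\eta$ small and then $M_0$ large.
\end{proof}

\section{Proof of Theorem \ref{thm:A}}\label{sec:A}

Dividing $T,R,\theta$ and $\lambda$ by $\delta$, we assume that $\delta=1$, and we set $N=m/\lambda$. Suprema over $T$ may be restricted to a countable dense subset (see Appendix~\ref{app:sep}). Write $\one=(1,1)$ and $\chi(z)=\IND_{\{\sign z_1\ne\sign z_2\}}$ for $z\in\R^2$. For $X=(x,y)$ let
$$
h_i(X)=\chi(X^Ta_i+\tau_i\one),\qquad S(X)=\sum_{i=1}^m\big(h_i(X)-\E h_i(X)\big).
$$
Thus $S(X)$ is the centred Hamming distance between $f(x)$ and $f(y)$. Because $\tau_i$ has density at most $1/(2\lambda)$,
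\begin{equation}\label{eq:flip}
\PP\big(\chi(z+\tau_i\one)\ne\chi(z'+\tau_i\one)\big)\le\frac{\|z-z'\|_1}{2\lambda}\qquad(z,z'\in\R^2).
\end{equation}
In particular, for $X'=(x',y')$,
\begin{equation}\label{eq:var}
\sum_{i=1}^m\E\big(h_i(X)-h_i(X')\big)^2\le\frac N2\big(\|x-x'\|_2+\|y-y'\|_2\big).
\end{equation}

The constant $c_*$ enters through the next computation.

\begin{Lemma}\label{lem:int}
For $\sigma=\pm1$, $s>0$ and $z\in\R^2$, the function $Q_s(\sigma\chi)-\sigma\chi$ is nonnegative and
$$
\int_\R\big(Q_s(\sigma\chi)-\sigma\chi\big)(z+t\one)\,dt\le\frac43\sqrt{2s}.
$$
\end{Lemma}

\begin{proof}
Nonnegativity is clear. Let $J$ be the interval with endpoints $-z_1,-z_2$, and let $d(t)$ be the distance from $t$ to the nearer endpoint. Changing the value of $\chi$ at $z+t\one$ requires a displacement of length at least $d(t)$, so the integrand is at most $(1-d(t)^2/(2s))_+$. It vanishes unless $\sigma\chi$ takes the smaller of its two values. Apart from the endpoints, this happens on $J$ if $\sigma=-1$ and off $J$ if $\sigma=1$. Either set consists of two intervals on which $d$ is monotone with slope $\pm1$. The integral is thus at most $2\int_0^\infty(1-r^2/(2s))_+\,dr=\frac43\sqrt{2s}$.
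\end{proof}

\subsection{The local estimate}

\begin{Theorem}\label{thm:local}
For every $K\ge1$ and $0<\gamma<1$ there is $N_0$ for which the following holds when $N\ge N_0$. If $T_1\subset x_0+KB_2^n$ and $T_2\subset y_0+KB_2^n$ are countable and $w(T_1),w(T_2)\le v\le\sqrt N$, then for $\sigma=\pm1$,
$$
\E\sup_{X\in T_1\times T_2}\sigma S(X)\le(6N^2v^2)^{1/3}+5\gamma N.
$$
\end{Theorem}

\begin{proof}
Let $X_0=(x_0,y_0)$, let $P$ be the orthogonal projection onto ${\rm span}(x_0,y_0)$, and write $x^\perp=x-Px$. The sets $T_j^\perp$ lie in $KB_2^n$ and have width at most $v$. Let $\cG$ be generated by $(Pa_i,\tau_i)_{i\le m}$; it is independent of $(a_i^\perp)_{i\le m}$. For $L\ge1$, to be chosen, set
$$
b_i=X_0^Ta_i+\tau_i\one\in\R^2,\qquad I=\big\{i:\min\{|b_{i1}|,|b_{i2}|\}\le L\big\}.
$$
These are $\cG$-measurable. Define $S_I$ like $S$, with $h_i(X)\IND_{\{i\in I\}}$ in place of $h_i(X)$.

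\medskip\noindent\emph{Step 1: distant hyperplanes.} Let $\nu_i=|b_{i1}|^{-1}\IND_{\{|b_{i1}|>L\}}$, so that $\E(\nu_i^2\mid a_i)\le1/(\lambda L)$. If $i\notin I$ and the $i$-th hyperplane separates $x\in T_1$ from $x_0$, then $\nu_i|\inr{a_i,x-x_0}|\ge1$. The number of such indices is therefore at most
$$
\sum_{i=1}^m4K^2\nu_i^2\|Pa_i\|_2^2+\sum_{i=1}^m\min\big\{1,4\nu_i^2\inr{a_i,x^\perp}^2\big\}.
$$
The function $t\mapsto\min\{1,4\nu_i^2t^2\}$ is $4\nu_i$-Lipschitz. By symmetrization and contraction \cite[Chapter 11]{BLM}, conditionally on $\cG$, the expected supremum of the second sum over $T_1$ is at most $4K^2\sum_i\nu_i^2+8v(\sum_i\nu_i^2)^{1/2}$. The same reasoning applies to $T_2$, whence
$$
\E\sup_{X\in T_1\times T_2}\sum_{i\notin I}|h_i(X)-h_i(X_0)|\le2\left(\frac{12K^2}{L}+\frac8{\sqrt L}\right)N.
$$
Fix $L=L(K,\gamma)$ so that this is at most $\gamma N/2$. Since $S(X_0)-S_I(X_0)$ is centred,
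\begin{equation}\label{eq:far}
\E\sup_X\sigma S(X)\le\E\sup_X\sigma S_I(X)+\gamma N.
\end{equation}

\medskip\noindent\emph{Step 2: nearby hyperplanes.} Let $M=\lceil4LN\rceil$. As $\PP(i\in I\mid a_i)\le2L/\lambda$, we have
\begin{equation}\label{eq:I}
\E|I|\le\frac M2,\qquad\E\sum_{i\in I}\|Pa_i\|_2^2\le M,\qquad\E|I|\IND_{\{|I|>M\}}\le\frac{4{\rm Var}|I|}{M}\le2.
\end{equation}
Put
$$
\ell=\max\{(6v^2/N)^{1/3},\gamma\}\le2,\qquad s=\ell^2/2,\qquad s'=\gamma^2/2.
$$
Let $B_X=((X^\perp)^TX^\perp)^{1/2}$. Given $\cG$, the vectors $(X^\perp)^Ta_i$ are distributed as $B_Xg_i$, where the $g_i$ are independent standard gaussian vectors in $\R^2$.

For $0<\eta<1$, split $T_1\times T_2$ into classes within which $PX$ and $B_X$ each vary by at most $\eta$ in norm. The number of classes can be bounded in terms of $K$ and $\eta$. Fix a class $\mathcal C$ and $Y\in\mathcal C$. Using the same $g_i$ for $X$ and $Y$, \eqref{eq:flip} gives
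\begin{equation}\label{eq:centre}
\Big|\E\sum_{i\in I}h_i(X)-\E\sum_{i\in I}h_i(Y)\Big|\le\eta N\qquad(X\in\mathcal C).
\end{equation}
For a matrix $Z$ with rows $(Z_i)_{i\in I}$ in $\R^2$, define the $\cG$-measurable function
$$
\Phi(Z)=\sum_{i\in I}Q_{s'}(\sigma\chi)\big(Z_i+(PY)^Ta_i+\tau_i\one\big).
$$
Then $|\Phi|\le|I|$. If $A_I$ consists of the rows of $A$ indexed by $I$, then for $X\in\mathcal C$,
\begin{equation}\label{eq:dom}
\sum_{i\in I}\sigma h_i(X)\le\Phi(A_IX^\perp)+\frac{\eta^2}{2s'}\sum_{i\in I}\|Pa_i\|_2^2.
\end{equation}

Let $\mu(X)=\E(Q_s\Phi(A_IX^\perp)\mid\cG)$. On the event $\{|I|\le M\}$, \eqref{eq:lip} shows that $\mu(X)\le\mu(Y)+2\eta M/\sqrt s$ for $X\in\mathcal C$. On that event, apply Theorem~\ref{thm:generic} conditionally on $\cG$, with accuracy $\eta$ and constant $\max\{K,2/\gamma^2\}$, after adding $M-|I|$ rows that $\Phi$ ignores. For large $N$ we obtain
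$$
\E\Big(\sup_{X\in\mathcal C}\Phi(A_IX^\perp)\,\Big|\,\cG\Big)\le\mu(Y)+\frac{v^2}{s}+\eta M+\frac{2\eta M}{\sqrt s}.
$$
On $\{|I|>M\}$ the left-hand side is at most $\mu(Y)+2|I|$. Next, $Q_s$ acts on $\Phi$ row by row, so Lemma~\ref{lem:int} gives
$$
\E\mu(Y)=\E\sum_{i\in I}Q_{s+s'}(\sigma\chi)(Y^Ta_i+\tau_i\one)\le\E\sum_{i\in I}\sigma h_i(Y)+\frac23N\sqrt{2(s+s')}.
$$
Here the nonnegative differences were summed over all $i\le m$ and then integrated in $\tau_i$. Combining these estimates with \eqref{eq:I}--\eqref{eq:dom},
$$
\E\sup_{X\in\mathcal C}\sigma S_I(X)\le\frac23N(\ell+\gamma)+\frac{2v^2}{\ell^2}+C(L,\gamma)\eta N+4.
$$
By the choice of $\ell$, we have $2v^2/\ell^2\le N\ell/3$ and $N\ell\le(6N^2v^2)^{1/3}+\gamma N$. For small $\eta=\eta(K,\gamma)$ and large $N$, the right-hand side is thus at most $(6N^2v^2)^{1/3}+3\gamma N$.

Finally, resampling $(a_i,\tau_i)$ changes $\sup_{\mathcal C}\sigma S_I$ by at most $1$, and only if $i\in I$ before or after the resampling. By the Efron--Stein inequality, the variance of this supremum is at most $\E|I|\le M$. Taking the maximum over the classes therefore adds at most $C(K,\gamma)\sqrt N\le\gamma N$ to the expectation, and \eqref{eq:far} completes the proof.
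\end{proof}

\subsection{From local to global}

We use Talagrand's inequality in Bousquet's form \cite[Theorem 12.5]{BLM}. Let $Z=\sup_h\sum_{i=1}^mh(a_i,\tau_i)$, where $h$ ranges over countably many centred functions with $|h|\le2$ and $m\E h^2\le\Lambda$. Then for $u>0$,
\begin{equation}\label{eq:tal}
\PP\big(Z>\E Z+C\sqrt{u(\Lambda+\E Z)}+Cu\big)\le e^{-u}.
\end{equation}
Here and in the following proof, $C$ denotes absolute constants.

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $\gamma$ be a small absolute multiple of $\eps$, and set $c_1=K=\gamma^{-2}$. We may assume that $N$ is large in terms of $\eps$, since otherwise the probability bound is void for small $c_2$. Let $v=w_\theta(T)$, so that $v\le\sqrt N$, and let $r=\min\{\theta,K\}$.

Sudakov's inequality, $t\sqrt{\log\cN(V,t)}\le Cw(V)$, applied within each ball of a $\theta$-cover, shows that for $t<\theta$,
$$
\sqrt{\log\cN(T,t)}\le\sqrt{\log\cN(T,\theta)}+Cv/t.
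$$
Since $\int_0^\infty t^{-1/2}\max\{t,K\}^{-1}dt=4/\sqrt K$, it follows that
\begin{equation}\label{eq:J}
\cJ:=\cJ_1(T,r)\le\cJ_1(T,\theta)+Cv/\sqrt K\le C\gamma\sqrt N.
\end{equation}

Put $r_0=r$ and $r_k=2^k\max\{r,1\}$ for $k\ge1$. Let $U_k\subset T$ be a minimal $r_k$-net, and let $H_k=\log|U_k|$. By monotonicity of the covering numbers,
$$
(r+1)H_0\le\cJ^2,\qquad\sum_{k\ge1}\sqrt{r_kH_{k-1}}\le C\cJ.
$$
Link each pair in $U_{k-1}\times U_{k-1}$ to a pair of nearest points in $U_k$. By \eqref{eq:var}, the increment of $S$ along a link has variance at most $Nr_k$. Also, $S(x,x)=0$, so these increments vanish if $H_{k-1}=0$, and $U_k$ is a single point for large $k$. Bernstein's inequality and \eqref{eq:J} give
\begin{equation}\label{eq:coarse}
\E\max_{U_0\times U_0}|S|\le C\sum_{k\ge1}\big(\sqrt{Nr_kH_{k-1}}+H_{k-1}\big)\le C(\sqrt N\cJ+\cJ^2)\le C\gamma N.
\end{equation}

For $X_0=(x_0,y_0)\in U_0\times U_0$ and $\sigma=\pm1$, let $Z_{X_0,\sigma}$ be the supremum of $\sigma(S(X)-S(X_0))$ over the pairs $X=(x,y)$ in $T$ with $\|x-x_0\|_2,\|y-y_0\|_2\le r$. As $r\le\theta$ and $r\le K$, Theorem~\ref{thm:local} applies:
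$$
\E Z_{X_0,\sigma}\le(6N^2v^2)^{1/3}+5\gamma N\le CN.
$$
By \eqref{eq:tal} with $\Lambda=Nr$, the union bound and integration of the tail,
$$
\E\max_{X_0,\sigma}Z_{X_0,\sigma}\le(6N^2v^2)^{1/3}+5\gamma N+C\sqrt{N(r+1)(H_0+1)}+C(H_0+1).
$$
For large $N$ we have $(r+1)(H_0+1)\le\cJ^2+K+1\le C\gamma^2N$. Together with \eqref{eq:coarse}, this shows that $\E\sup_{T\times T}|S|\le(6N^2v^2)^{1/3}+C\gamma N$.

Apply \eqref{eq:tal} once more, with $\Lambda=NR$ and $u=\gamma^2N/R$, and recall that $R\ge2$. With probability at least $1-\exp(-\gamma^2N/R)$,
\begin{equation}\label{eq:fluct}
\frac{\sqrt{2\pi}}{N}\sup_{T\times T}|S|\le\Big(\frac{c_*v^2}{N}\Big)^{1/3}+C\gamma\le(1+\eps)^{-1/3}+C\gamma\le1-\frac\eps{10}.
\end{equation}

It remains to control the mean. As observed in \cite[Lemma 2.2]{DMS}, $2\lambda\E\chi(z+\tau_i\one)$ differs from $|z_1-z_2|$ by at most $(|z_1|-\lambda)_++(|z_2|-\lambda)_+$. Indeed, it is the length of the part of the interval between $z_1$ and $z_2$ that lies in $[-\lambda,\lambda]$. Hence, for $x,y\in T$,
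$$
\big|\sqrt{2\pi}\lambda\,\E h_i(x,y)-\|x-y\|_2\big|\le\sqrt{2\pi}\,\E(R|g|-\lambda)_+\le2Re^{-\lambda^2/(2R^2)}\le\frac\eps{10}.
$$
With \eqref{eq:fluct}, this gives $\Delta(T)\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:B}}\label{sec:B}

Again let $\delta=1$ and $N=m/\lambda$. As before, we may assume that $N$ is large in terms of $\eps$. Let $\eta$ be a small absolute multiple of $\eps$, put $\ell=(1+\eps/10)/\sqrt{2\pi}$, and let $C$ denote absolute constants. The assumption on $m$ implies that
\begin{equation}\label{eq:budget}
\frac{N\ell^3}{6}=(1+\eps/10)^3\frac{N}{c_*}\le(1-\eps/2)\,w_\theta^2(T).
\end{equation}
Choose $x_0\in T$ such that $V=T\cap(x_0+\theta B_2^n)$ has width at least $(1-\eta)w_\theta(T)$. Let $P$ be the orthogonal projection onto ${\rm span}(x_0)$, let $x^\perp=x-Px$, and let $v=w(V^\perp)$. We may take $c_2\le1$, and then for large $N$,
\begin{equation}\label{eq:v}
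v\ge w(V)-\theta\ge(1-2\eta)w_\theta(T),\qquad N\le Cv^2.
\end{equation}

\medskip\noindent\emph{Step 1: the hyperplanes near $x_0$.} Set $b_i=\inr{a_i,x_0}+\tau_i$ and $I=\{i:|b_i|\le\ell\}$. If $c_1$ is large enough, the density of $b_i$ on $[-\ell,\ell]$ lies between $(1-\eta)/(2\lambda)$ and $1/(2\lambda)$. With probability at least $1-4e^{-c(\eps)N}$,
\begin{equation}\label{eq:event}
(1-2\eta)N\ell\le|I|\le N,\qquad\sum_{i\in I}b_i^2\le(1+\eta)\frac{N\ell^3}{3},\qquad\sum_{i\in I}\|Pa_i\|_2^2\le8N.
\end{equation}
The last estimate follows from Markov's inequality and
$$
\E\exp\Big(\frac14\|Pa_i\|_2^2\IND_{\{i\in I\}}\Big)\le1+\frac{\sqrt2\ell}{\lambda}\le e^{1/\lambda},
$$
and the others follow from Bernstein's inequality. Condition on values of $(Pa_i,\tau_i)_{i\le m}$ for which \eqref{eq:event} holds.

\medskip\noindent\emph{Step 2: two targets.} Split $I$ greedily into $I_1$ and $I_2$, so that $\sum_{i\in I_j}b_i^2\le\frac12\sum_{i\in I}b_i^2+1$. Define $d^1,d^2\in\R^I$ by
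$$
d^j_i=\begin{cases}-b_i-\eta\sign(b_i),&i\in I_j,\\ \eta\sign(b_i),&i\in I\setminus I_j.\end{cases}
$$
By \eqref{eq:budget}--\eqref{eq:event},
$$
\|d^j\|_2\le(1+C\eta)\sqrt{N\ell^3/6}\le\min\{v,\sqrt N\}.
$$
Thus $t_j=v/\|d^j\|_2\ge\max\{1,v/\sqrt N\}$. The vectors $y^j=(b_i)_{i\in I}+t_jd^j$, $j=1,2$, have opposite signs in every coordinate, and $|y^j_i|\ge t_j\eta\ge\eta v/\sqrt N$.

\medskip\noindent\emph{Step 3: reaching the targets.} By \eqref{eq:chevet} and gaussian concentration, the following holds with conditional probability at least $1-3e^{-N/2}$. Every $x\in V$ satisfies $\|A_Ix^\perp\|_2\le v+2\theta\sqrt N$, and there are $x_1,x_2\in V$ with
$$
\inr{A_Ix_j^\perp,t_jd^j}\ge v(v-\theta\sqrt N),\qquad j=1,2.
$$
Expanding the square gives $\|A_Ix_j^\perp-t_jd^j\|_2^2\le6\theta v\sqrt N+4\theta^2N$. Also, $\|A_IP(x_j-x_0)\|_2^2\le8\theta^2N$ by \eqref{eq:event}. Using \eqref{eq:v}, we conclude that
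$$
\sum_{i\in I}\big(\inr{a_i,x_j}+\tau_i-y_i^j\big)^2\le C\theta v^2.
$$
Hence $f(x_j)$ agrees with $\sign(y^j)$ on all but $C\theta N/\eta^2$ of the indices in $I$. Therefore
$$
\frac{\sqrt{2\pi}}{N}d_H(f(x_1),f(x_2))-\|x_1-x_2\|_2\ge(1-2\eta)\Big(1+\frac\eps{10}\Big)-\frac{C\theta}{\eta^2}-2\theta,
$$
which exceeds $1$ when $c_2$ is small enough. For large $N$, the total failure probability is at most $2e^{-c_3N}$. \qed

\subsection{Sharp thresholds}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{eq:regime} forces $\lambda/R\to\infty$, and for each fixed $\eps$ it eventually implies the assumptions on $\lambda$ in both theorems. If $m$ is of the order of $\lambda w_\theta^2(T)/\delta^3$, then \eqref{eq:dominant} gives $\lambda(\cJ_\delta^2(T,\theta')+R)/\delta^2=o(m)$. The first assertion now follows from Theorem~\ref{thm:A} at scale $\theta'$ and Theorem~\ref{thm:B} at scale $\theta$.

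For $(a)$, take $\theta'=2R$, so that $\cJ_\delta(T,\theta')=0$, and note that
$$
\theta\E\|G\|_2\le w_\theta(T)\le w_{\theta'}(T)=\ell_*(T)\le\theta\E\|G\|_2+R.
$$

For $(b)$, set $L=\log(n\delta^2)$, $\theta=\delta/L$ and $\theta'=\delta L$. Take $k=\lceil\theta^{-2}\rceil$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates, and place weight $1/k$ on the largest coordinate of $G$ in each block. The resulting vector lies in $B_1^n\cap\theta B_2^n$, so $w_\theta(B_1^n)\ge(1-o(1))\sqrt{2L}$.

In the other direction, let $G'$ be obtained by clipping the coordinates of $G$ at the level $u=\sqrt{2\log(n\theta'^2)}$. Then $G'$ is centred and $\E\|G-G'\|_2^2\le Cne^{-u^2/2}$, so
$$
w_{\theta'}(B_1^n)\le u+\theta'\E\|G-G'\|_2\le u+C=(1+o(1))\sqrt{2L}.
$$
Finally, Maurey's estimate $\log\cN(B_1^n,t)\le Ct^{-2}\log(e+nt^2)$ yields $\cJ_\delta^2(B_1^n,\theta')\le CL/\theta'=C/\delta$. Thus \eqref{eq:dominant} holds, with $w_\theta^2(B_1^n)=(2+o(1))L$.
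\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:finite}}\label{app:finite}

The proof is a gaussian interpolation. With two columns, the derivative contains a term of unknown sign, which comes from the antisymmetric part of $X^TX'$. Panchenko discovered that the Ghirlanda--Guerra identities make this part vanish (see \cite{Pan}). We deduce this by a counting argument modelled on Talagrand's positivity principle \cite{TalSG}. The idea of obtaining the identities at a maximum of a penalized free energy is due to Mourrat \cite{Mou}.

Fix $\beta\ge1$ and let $\Sigma={\rm diag}(s_1,s_2)$. Constants $C$ depend only on $K$ and $\beta$. All $o(\cdot)$ terms refer to $M\to\infty$, and are uniform in $n,\cX,\Phi,\Sigma$ and in the time $t$ introduced below. Note that $v_j\le\sqrt{2K\log|\cX|}\le C\sqrt M$.

\medskip\noindent\emph{Step 1: the interpolation.} By the Hopf--Lax formula \cite[Section 3.3]{Ev}, the function $u(t,Z)=Q_{(1-t)s_1,(1-t)s_2}\Phi(Z)$ is Lipschitz on $\{t\le1\}$, equals $\Phi$ at $t=1$, and satisfies $\partial_tu=-\frac12\tr(\Sigma\nabla u^T\nabla u)$ almost everywhere. Convolve it with a smooth probability density of small support that only uses earlier times. This produces a smooth function $\Phi_t(Z)$, $0\le t\le1$, with bounded derivatives, for which $|\Phi_t-u(t,\cdot)|\le1$ and, by Jensen's inequality,
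\begin{equation}\label{eq:HJ}
\|\nabla\Phi_t\|_2\le K\sqrt M,\qquad\partial_t\Phi_t\le-\frac12\tr\big(\Sigma\nabla\Phi_t^T\nabla\Phi_t\big).
\end{equation}

For $X=(x,y)\in\cX$, the vector $(x+{\rm i}y)/\sqrt K$ lies in the unit ball of $\mathbb C^n$. Let $\rho(X,X')$ be the Hermitian inner product of two such vectors, and set
$$
\omega(X,X')={\rm Im}\,\rho(X,X')=\frac{\inr{y,x'}-\inr{x,y'}}{K}.
$$
Let $\kappa_1,\kappa_2,\dots$ be a fixed enumeration of the kernels
$$
\frac{\inr{Xb,X'b}}{K}\quad\Big(b=e_1,\ e_2,\ \frac{e_1+e_2}{\sqrt2}\Big)\qquad\text{and}\qquad{\rm Re}(\rho^j\bar\rho^{\,l})\quad(j,l\ge0).
$$
Each is positive semidefinite, bounded by $1$ in absolute value, and constant on the diagonal of $\cX\times\cX$. Let $\xi_p$ be a centred gaussian process on $\cX$ with covariance $\kappa_p$, and let $W'$ be an $n\times2$ standard gaussian matrix. Take $A,W,W',\xi_1,\xi_2,\dots$ independent.

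For $t\in[0,1]$, a positive semidefinite $2\times2$ matrix $q$ and a real vector $z=(z_p)_{p\le M^{1/6}}$, define
\begin{align*}
Z_t(X)&=\sqrt t\,AX+\sqrt{1-t}\,W\Gamma^{1/2},\\
H(X)&=\beta\Phi_t(Z_t(X))+\beta\inr{W'q^{1/2},X}+\sum_pz_p\xi_p(X),\\
F(t,q,z)&=\E\log\sum_{X\in\cX}e^{H(X)}.
\end{align*}
With $\zeta=M^{1/3}$, set
\begin{equation}\label{eq:max}
F^*(t)=\max_{q\succeq0,\,z}\Big\{F(t,q,z)-\frac\beta2\tr(\Sigma q)-2\sum_p(z_p-\zeta)^2\Big\}.
\end{equation}
The maximum is attained, because
\begin{equation}\label{eq:growth}
F(t,q,z)\le F(t,0,z)+\beta\sum_{j=1}^2v_j\sqrt{q_{jj}},\qquad F(t,0,z)\le F(t,0,0)+\frac12\|z\|_2^2.
\end{equation}
Jensen's inequality in the $\xi_p$ gives $F^*(1)\ge\beta\E\max_X\Phi(AX)-\beta$. Since $Z_0(X)$ does not depend on $X$, \eqref{eq:growth} gives
$$
F^*(0)\le\beta\E Q_{s_1,s_2}\Phi(W\Gamma^{1/2})+\beta+KM+\beta\sum_{j=1}^2\frac{v_j^2}{2s_j}+M^{5/6}.
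$$
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
F^*(1)\le F^*(0)+o(M).
\end{equation}
Indeed, after division by $\beta$ the error is $KM/\beta+o(M)$, and $\beta$ is arbitrary.

\medskip\noindent\emph{Step 2: identities at a maximizer.} Fix $t\in(0,1)$ and a maximizer $(q,z)$ in \eqref{eq:max}. Given the gaussian variables, draw $X^1,X^2,\dots$ independently from $\cX$, with probabilities proportional to $e^{H(X)}$. Write $\EE$ for the expectation over everything, and $\psi^{j,l}=\psi(X^j,X^l)$ for a kernel $\psi$. Let
$$
D=\tfrac12(X^1-X^2)^T(X^1-X^2)\succeq0,
$$
which is the symmetric part of $\Gamma-(X^1)^TX^2$. For $b\in\R^2$, gaussian integration by parts shows that the right derivative of $h\mapsto F(t,q+hbb^T,z)$ at $0$ is $\frac{\beta^2}2b^T(\EE D)b$. By maximality,
\begin{equation}\label{eq:first}
\beta\,\EE D\preceq\Sigma.
\end{equation}
Comparing $(q,z)$ with $(0,z)$ and using \eqref{eq:growth}, we also have $\tr q\le CM$. The first order condition in $z_p$ reads
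$$
4(z_p-\zeta)=\EE\xi_p(X^1)=z_p\EE(\kappa_p^{1,1}-\kappa_p^{1,2}).
$$
The last expectation lies in $[0,2]$, so $\zeta\le z_p\le2\zeta$.

Fix $p$. Let $\phi(h)$ be the random convex function obtained from $\log\sum_Xe^{H(X)}$ by replacing $z_p$ with $z_p+h$, and let $\bar\phi=\E\phi$. Maximality gives
$$
\bar\phi(h)\le\bar\phi(0)+h\bar\phi'(0)+2h^2\qquad(h\in\R).
$$
In particular, $\EE(\xi_p(X^1)-\phi'(0))^2=\bar\phi''(0)\le4$. Moreover, by convexity of $\phi$, for $h>0$,
$$
|\phi'(0)-\bar\phi'(0)|\le2h+\frac1h\sum_{h'\in\{-h,0,h\}}|\phi(h')-\bar\phi(h')|.
$$
Take $h=M^{1/4}$. By \eqref{eq:HJ} and the bounds on $q$ and $z$, each $\phi(h')$ is a $C\sqrt M$-Lipschitz function of standard gaussian variables. It follows that
$$
\EE\big|\xi_p(X^1)-\EE\xi_p(X^1)\big|\le CM^{1/4}.
$$
If $\varphi$ is a function of $X^1,\dots,X^k,A,W$ with $|\varphi|\le1$, then integration by parts gives
$$
\EE\varphi\,\xi_p(X^1)=z_p\,\EE\varphi\Big(\sum_{l=1}^k\kappa_p^{1,l}-k\kappa_p^{1,k+1}\Big).
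$$
Subtract $\EE\varphi\,\EE\xi_p(X^1)$ and divide by $kz_p$. As $z_p\ge M^{1/3}$ and $\kappa_p^{1,1}$ is constant, we obtain the approximate Ghirlanda--Guerra identity
\begin{equation}\label{eq:GG}
\EE\varphi\psi^{1,k+1}=\frac1k\EE\varphi\,\EE\psi^{1,2}+\frac1k\sum_{l=2}^k\EE\varphi\psi^{1,l}+o(1)
\end{equation}
for $\psi=\kappa_p$, uniformly in $\varphi$. By linearity, \eqref{eq:GG} holds for the entries of $D$ and for every fixed even power of $\omega$. By the Weierstrass theorem, it holds for every fixed continuous function of $|\omega|$.

\medskip\noindent\emph{Step 3: the antisymmetric part.} We claim that
\begin{equation}\label{eq:sym}
\EE|\omega^{1,2}|=o(1).
\end{equation}
Fix $\eta>0$, and call $X,X'$ adjacent if $|\omega(X,X')|\ge\eta$. We first show that the cliques of this graph have size at most some $L=L(\eta)$. Orient the edges according to the sign of $\omega$. A tournament on $2^{r-1}$ vertices contains a transitive one on $r$ vertices. Thus a clique of size $2^{r-1}$ contains $X_1,\dots,X_r$ with $\omega(X_j,X_l)\ge\eta$ for all $j<l$. Hilbert's inequality states that $|\sum_{j\ne l}u_j\bar u_l/(l-j)|\le\pi\sum_j|u_j|^2$ for complex numbers $u_j$. Applied to each coordinate in $\mathbb C^n$, it gives
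$$
\eta\,r\log r\le\sum_{j\ne l}\frac{\omega(X_j,X_l)}{l-j}\le\pi r.
$$
Hence $r\le e^{\pi/\eta}$, which proves the bound on cliques.

Let $\alpha=\EE\IND_{\{|\omega^{1,2}|\ge2\eta\}}$, $\eta_k=\eta(1+1/k)$ and $\varphi_k=\prod_{l=2}^k\IND_{\{|\omega^{1,l}|\ge\eta_k\}}$, with $\varphi_1=1$. Apply \eqref{eq:GG} to $\varphi_k$ and to a continuous function of $|\omega|$ that lies between the indicators of $[\eta_k,\infty)$ and $[\eta_{k+1},\infty)$. This yields
$$
\EE\varphi_{k+1}\ge\frac{k-1+\alpha}{k}\,\EE\varphi_k-o(1).
$$
By induction, for each fixed $k\ge2$,
$$
\EE\varphi_{k+1}\ge\frac\alpha k\prod_{j=1}^{k-1}\Big(1+\frac\alpha j\Big)-o(1)\ge\frac{\alpha^2\log k}{k}-o(1).
$$
On the other hand, those among $X^1,\dots,X^{k+1}$ that are adjacent to all the others form a clique. By exchangeability, $\EE\varphi_{k+1}\le L/(k+1)$. Thus $\alpha^2\le L/\log k+o(1)$. As $k$ and then $\eta$ are arbitrary, \eqref{eq:sym} follows.

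\medskip\noindent\emph{Step 4: the derivative.} Let $U^l=\nabla\Phi_t(Z_t(X^l))\in\R^{M\times2}$. The covariance matrix between corresponding rows of $Z_t(X)$ and $Z_t(X')$ is $tX^TX'+(1-t)\Gamma$, which does not depend on $t$ when $X=X'$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:deriv}
\partial_tF=\beta\,\EE(\partial_t\Phi_t)(Z_t(X^1))+\frac{\beta^2}2\,\EE\big\langle(U^1)^TU^2,\ \Gamma-(X^1)^TX^2\big\rangle.
\end{equation}
Put $B=\EE(U^1)^TU^1\succeq0$. By \eqref{eq:HJ}, the first term is at most $-\frac\beta2\tr(\Sigma B)$. The antisymmetric part of $\Gamma-(X^1)^TX^2$ has off-diagonal entries $\pm K\omega^{1,2}/2$, so by \eqref{eq:HJ} and \eqref{eq:sym} it contributes $o(M)$. For the symmetric part, use in turn the Cauchy--Schwarz inequality and exchangeability, \eqref{eq:GG} with $k=1$, and \eqref{eq:first}:
$$
\EE\big\langle(U^1)^TU^2,D\big\rangle\le\EE\big\langle(U^1)^TU^1,D\big\rangle=\inr{B,\EE D}+o(M)\le\frac1\beta\tr(\Sigma B)+o(M).
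$$
The two main terms cancel, and so $\partial_tF\le o(M)$ at every maximizer.

Formula \eqref{eq:deriv} holds for all $(q,z)$, and shows that $F$ is Lipschitz in $t$, uniformly in $(q,z)$. Thus $F^*$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_tF$ at a maximizer. Integrating over $t$ proves \eqref{eq:goal}. \qed

\section{Countable subsets}\label{app:sep}

Since $f$ is discontinuous, the reduction to a countable dense set $T'\subset T$ needs justification. Fix an open ball $B$ with rational centre and radius, and fix $\sigma\in\{-1,1\}^m$. Let $O$ be the open set of those $(A,\tau)$ for which some $x\in T'\cap B$ satisfies $\sigma_i(\inr{a_i,x}+\tau_i)>0$ for all $i$. Replacing $T'$ by $T$ does not change $O$.

Suppose that, at some $(A,\tau)$, we have $f(x)=\sigma$ for a point $x\in T\cap B$. Then $O$ contains the nonempty open cone
$$
(A,\tau)+\big\{(A',\tau'):\sigma_i(\inr{a_i',x}+\tau_i')>0\text{ for all }i\big\},
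$$
so $(A,\tau)$ is not a density point of the complement of $O$. By Lebesgue's density theorem, almost every such $(A,\tau)$ belongs to $O$. There are countably many pairs $(B,\sigma)$. Hence, almost surely, every $x\in T$ is a limit of points of $T'$ with the same image under $f$, and $\Delta(T)=\Delta(T')$.

\end{document}
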